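\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,enumitem,url}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\setlist[enumerate,1]{label=\textup{(\roman*)},leftmargin=*}

\newcommand{\jr}{\ensuremath{\mathit{JR}}\xspace}
\newcommand{\pjr}{\ensuremath{\mathit{PJR}}\xspace}
\newcommand{\ejr}{\ensuremath{\mathit{EJR}}\xspace}
\newcommand{\pjrp}{\ensuremath{\mathit{PJR}{+}}\xspace}
\newcommand{\ejrp}{\ensuremath{\mathit{EJR}{+}}\xspace}
\newcommand{\pav}{\ensuremath{\mathit{PAV}}\xspace}
\newcommand{\Ax}{\mathcal{X}}
\newcommand{\Sh}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Achievability of Representation Axioms\\ is Undecidable}
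\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which representation axioms for approval-based committee voting can be satisfied in every election. We consider axioms that are given by a finite list of forbidden patterns. A pattern describes groups of voters of prescribed sizes who share an unelected candidate and have too few representatives, counted separately and in common. Justified representation is the simplest example. We prove that no algorithm decides whether such an axiom can always be satisfied, either on its own or together with extended justified representation (EJR). The proof is self-contained. Its main step is an existence theorem: a local search protects certain groups that fall slightly short of the usual quota, provided that their patterns cannot be fitted together without defects. Using the undecidability theorem behind the refutation of the Aldous--Lyons conjecture, we also show that the smallest quota at which such an axiom can always be satisfied cannot be computed to a prescribed accuracy.
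\end{abstract}

\maketitle

\section{Introduction}

In approval-based committee voting, every voter names the candidates she finds acceptable and $k$ candidates are elected. Much of the theory is organized around representation axioms (see~\cite{LaSk23} for a survey). An axiom describes a kind of complaint and asks for a committee against which no such complaint can be made. The first question about an axiom is whether it is \emph{achievable}, meaning that every election has a committee that satisfies it. The second is whether such a committee can be found efficiently.

Aziz et al.~\cite{ABC17} introduced \emph{justified representation} (\jr), \emph{extended justified representation} (\ejr) and the core, and S\'anchez-Fern\'andez et al.~\cite{SEL17} added \emph{proportional justified representation} (\pjr). \ejr is achievable because Proportional Approval Voting (\pav) satisfies it. Aziz and Huang~\cite{AzHu17} showed that it can be reached in polynomial time by swapping candidates (see also~\cite{AEH18}). They observed that the right axiom for representation had been hard to identify, and they suggested that swaps might deliver further properties.

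Both remarks have been borne out. Brill and Peters~\cite{BrPe23} proposed the stronger axioms \pjrp and \ejrp, in which a complaining group needs to agree on only one unelected candidate. The existence of the core was open for a decade and was attacked with the help of computers~\cite{Pete25}. Becker, Greger and Peters~\cite{BGP26} recently proved it by a swap argument, even for a strengthening called core+. Neoh and Teh~\cite{NeTe26} determined the complexity of core+ at the Droop quota. Dong and Peters~\cite{DoPe26} began to study the space of axioms itself.

So far, achievability has been settled one axiom at a time, usually by a counterexample or by an argument about scores or budgets. It is natural to hope for a general criterion that takes the description of an axiom and tells us which of the two to expect. We show that there is none, even for complaints that name a single unelected candidate.

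\paragraph{Contributions}
We define \emph{finite axioms}, which forbid finitely many patterns of underrepresentation. They include \jr and every fixed level of \pjrp. A pattern is \emph{$\ell$-uniform} if it allows each of its groups up to $\ell-1$ representatives. For a finite axiom with $\ell$-uniform patterns, one can tell whether it is achievable together with \ejrp simply by adding up the group sizes (Proposition~\ref{prop:plus}). Our main result is that the question becomes undecidable when \ejrp is replaced by \ejr or is left out.

More precisely, from a Turing machine we construct a finite axiom with $17$-uniform patterns (Theorem~\ref{thm:main}). If the machine halts, the axiom cannot be satisfied in some election that has just one more candidate than seats. If it does not halt, the axiom can be satisfied in polynomial time, and every election has a committee that satisfies both the axiom and \ejr. We then use a theorem of Bowen, Chapman, Lubotzky and Vidick~\cite{BCLV24,BCV25} to show that the smallest quota at which a finite axiom is achievable cannot be computed to a prescribed accuracy (Theorem~\ref{thm:gap}).

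The encoding of computations by local constraints is classical~\cite{Buch62}. In particular, Bulitko~\cite{Buli73} and Winkler~\cite{Wink83} proved undecidability results on graphs with prescribed neighbourhoods, and Hatami and Norine~\cite{HaNo11} proved one in extremal graph theory. Such encodings readily give an election without a fair committee when the machine halts. The difficulty is the converse. When the machine does not halt we must find a fair committee in \emph{every} election, although some of the protected groups are too small to pay for their seats. We do so by a local search that drops many members at once and then refills the committee. This also yields simple axioms that are achievable together with \ejr but not together with \ejrp (Example~\ref{ex:two}).

\section{Approval-based Committee Voting and Finite Axioms}

An \emph{election} consists of a set $N$ of $n\ge1$ voters, a set $C$ of $m$ candidates, a ballot $A_i\subseteq C$ for each $i\in N$, and a positive integer $k\le m$. A \emph{committee} is a set of $k$ candidates. We write $q=n/k$ for the quota and $N_c$ for the set of voters who approve $c$.

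\begin{definition}[\ejr and \ejrp]
A group $G\subseteq N$ is \emph{$\ell$-cohesive} if $|G|\ge \ell q$ and its members approve at least $\ell$ common candidates. A set $W\subseteq C$ satisfies \ejr if, for all $\ell\ge1$, every $\ell$-cohesive group contains a voter $i$ with $|A_i\cap W|\ge\ell$. It satisfies \ejrp if, for all $\ell\ge 1$ and $c\in C\setminus W$, every group $G\subseteq N_c$ with $|G|\ge\ell q$ contains such a voter.
\end{definition}

\ejrp implies \ejr. It is achievable, since \pav and the Method of Equal Shares satisfy it~\cite{BrPe23}, and it is implied by core+~\cite{BGP26}.

\begin{definition}[Patterns and objections]\label{def:pattern}
A \emph{pattern} is a nonempty list $(X_1,w_1),\dots,(X_r,w_r)$, where each $X_j$ is a finite set of \emph{names} and each $w_j$ is a positive rational. Its \emph{weight} is $\sum_j w_j$. It is \emph{$\ell$-uniform} if $|X_j|=\ell-1$ for all $j$. An \emph{objection} of this pattern against $W\subseteq C$ consists of a candidate $c\in C\setminus W$, pairwise disjoint groups $G_1,\dots,G_r\subseteq N_c$, and an injective partial map $\varphi$ from names to $W$, such that for all $j$,
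\[
|G_j|\ge w_jq\qquad\text{and}\qquad A_i\cap W\subseteq\varphi(X_j)\ \text{ for all } i\in G_j .
\]
The members of the groups are the \emph{objectors}.
\end{definition}

\begin{definition}[Finite axioms]
A \emph{finite axiom} $\Ax$ is a finite set of patterns. A set $W$ \emph{satisfies} $\Ax$ if there is no objection of any of these patterns against $W$. The axiom is \emph{achievable} if every election has a committee that satisfies it. It is \emph{achievable together with} another property if every election has a committee that satisfies both.
\end{definition}

The pattern $(\emptyset,1)$ gives \jr. The pattern $(X,\ell)$ with $|X|=\ell-1$ gives level $\ell$ of \pjrp. With several groups, a pattern can also say that the groups have few representatives in common. For instance, $(\{a,x\},w),(\{a,y\},w)$ describes two groups of at least $wq$ voters each who share an unelected candidate. Each group has at most two representatives, and either they have at most one each, or they share at most one and have at most three in total.

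Finite axioms are anonymous and neutral. They have the three properties that Dong and Peters~\cite{DoPe26} call independence of losers, robustness to fully satisfied voters, and monotonicity. Indeed, no objection is created by deleting an unelected candidate, by reducing a ballot to a set of winners that it already contained, or by adding approvals for winners. If $W$ satisfies a finite axiom or \ejr, then so does every superset of $W$. It therefore suffices to find sets of \emph{at most} $k$ candidates. For a fixed finite axiom, an objection can be found in polynomial time by trying all $c$ and $\varphi$ and solving a bipartite matching problem.

The following proposition is the kind of criterion that one might hope for in general.

\begin{proposition}\label{prop:plus}
A finite axiom with $\ell$-uniform patterns is achievable together with \ejrp if and only if all its patterns have weight at least $\ell$.
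\end{proposition}
\begin{proof}
An objection of an $\ell$-uniform pattern of weight at least $\ell$ is a violation of \ejrp. This gives one direction.

Now let a pattern have weight $w<\ell$, and let $q_0$ be a positive integer such that all $w_jq_0$ are integers. Take the names and one further element $c$ as candidates, and let $w_jq_0$ voters have the ballot $X_j\cup\{c\}$. Make $\ell$ disjoint copies of this profile. For each name $x$, add voters who approve exactly the $\ell$ copies of $x$, until each of these copies has $\ell q_0$ supporters. All ballots have size $\ell$, and the copies of $c$ have fewer than $\ell q_0$ supporters. Counting approvals gives $n<mq_0$. After taking enough disjoint copies of the whole profile, we have $n\le(m-1)q_0$.

Put $k=m-1$, so that $q\le q_0$. A committee omits one candidate. If this is a copy of $c$, there is an objection. Otherwise the $\ell q_0$ supporters of the omitted candidate witness a violation of \ejrp.
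\end{proof}

\section{Hypergraphs and Objections}

When $k=m-1$, an axiom cannot be satisfied precisely if every candidate would cause an objection by being left out. This is a local condition on the hypergraph of ballots, and we now introduce terminology for it.

Fix integers $\ell\ge2$ and $t\ge1$. An \emph{$\ell$-graph} is a finite set of vertices with a family of distinct $\ell$-element subsets, called edges, each with a positive integer weight. The \emph{degree} of a vertex $v$ is the total weight of the edges containing it. The \emph{link} of $v$ is the family of the sets $e\setminus\{v\}$ for these edges $e$, with their weights.

A \emph{shape} is a family of distinct $(\ell-1)$-element sets $X_1,\dots,X_r$ that have a common element, with positive integer weights $t_1,\dots,t_r$ that sum to $t$. Let $\Sh$ be a finite set of shapes and let $\Delta$ be a finite set of positive integers, the \emph{discounted} weights. A vertex of an $\ell$-graph is \emph{regular} if its link is isomorphic to a shape in $\Sh$, and \emph{irregular} otherwise. It is \emph{marked} if it is regular and lies in an edge whose weight is in $\Delta$.

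For a rational $0\le\gamma<1$, the finite axiom $\Ax(\Sh,\Delta,\gamma)$ has one pattern for each shape in $\Sh$. The pattern has the same sets $X_j$ as the shape, and
\[
w_j=\begin{cases}(1-\gamma)\,\ell t_j/t&\text{if } t_j\in\Delta,\\ \ell t_j/t&\text{otherwise.}\end{cases}
\]
All these patterns are $\ell$-uniform and have weight between $(1-\gamma)\ell$ and $\ell$.

\begin{lemma}\label{lem:no}
Let $0<\gamma<1$, and let $H$ be an $\ell$-graph in which all degrees equal $t$. Suppose that one of the following holds.
\begin{enumerate}
\item All vertices are regular and at least one is marked.
\item All edge weights lie in $\Delta$, and the fraction of irregular vertices is less than $\gamma/\ell$.
\end{enumerate}
Then in some election with $k=m-1$, no committee satisfies $\Ax(\Sh,\Delta,\gamma)$.
\end{lemma}
\begin{proof}
The candidates are the vertices of $H$. Choose a positive integer $q_0$ such that $q_0/t$ and $\gamma q_0/t$ are integers. For an edge $e$ of weight $t_e$, create $\ell t_eq_0/t$ voters with ballot $e$, multiplying this number by $1-\gamma$ if $t_e\in\Delta$. For each irregular vertex, create $\ell q_0$ voters who approve only that vertex.

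The edge weights sum to $mt/\ell$, so without the discount the edges would give $mq_0$ voters. In both cases we therefore have $n<mq_0$. After taking enough disjoint copies, $n\le(m-1)q_0$. Put $k=m-1$, so that $q\le q_0$.

Let $c$ be the candidate that a committee omits. If $c$ is regular, the voters of the edges containing $c$ have an objection. If $c$ is irregular, then $\ell q_0$ of its supporters approve no winner. They can be divided into groups according to any pattern of the axiom.
\end{proof}

\section{DropAndRefill}\label{sec:alg}

We now prove a converse to Lemma~\ref{lem:no}: if marked vertices cannot occur without a proportional number of irregular ones, then a small discount is affordable. Throughout this section we assume the following for some $K\ge1$.
\begin{quote}
$(*)$\quad In every $\ell$-graph with all degrees at most $2t$, the number of marked vertices is at most $K$ times the number of irregular vertices.
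\end{quote}
We fix a rational $\gamma$ with
\begin{equation}\label{eq:gamma}
0<\gamma\le\frac{1}{10^6\,t^2\ell^3(K+1)}
\end{equation}
and write $\Ax=\Ax(\Sh,\Delta,\gamma)$.

Consider an arbitrary election. We may replace every voter by the same number of copies, because a set that satisfies $\Ax$ or \ejr afterwards also did so before. We may therefore assume that $q$ and all the numbers $w_jq$ are integers. The number of copies needed is $k$ times a constant that depends on $\Ax$. Put
\[
s=\ell q,\qquad b=\frac st,\qquad \eta=\frac1{8t},
\]
and note that $\gamma\le\eta\le1/8$.

Fix a set $N'\subseteq N$. An \emph{assignment} $\sigma$ consists of a set $W\subseteq C$ of \emph{members} and a set $S_c\subseteq N_c\cap N'$ for each $c\in W$. We require that $(1-\gamma)s\le|S_c|\le s$ and that no voter lies in more than $\ell$ of these sets. For $i\in N'$, let $B_i=\{c\in W: i\in S_c\}$ and $d_i=|B_i|$. We call $d_i$ the \emph{load} of $i$, and we call $i$ \emph{saturated} if $d_i=\ell$. A member $c$ is \emph{dear} if $|S_c|=s$ and \emph{cheap} otherwise.

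An objection against $\sigma$ is defined as in Definition~\ref{def:pattern}, with $B_i$ in place of $A_i\cap W$ and with groups $G_j\subseteq N'$ of size exactly $w_jq$. To \emph{grant} it is to add its candidate $c$ to $W$ with $S_c=\bigcup_jG_j$. The result is an assignment, since all objectors have load at most $\ell-1$. To \emph{refill} an assignment is to grant objections, in any order, until none is left. This takes at most $m$ grants. An assignment without objections is \emph{closed}.

We measure an assignment by three quantities:
\begin{gather*}
V(\sigma)=\sum_{i\in N'}\min\{d_i,\ell-1\},\qquad
Z(\sigma)=\frac{V(\sigma)}{(\ell-1)q}-|W|,\\
\Phi(\sigma)=V(\sigma)+\frac{\eta s}{8}\cdot|\{c\in W: c\text{ is dear}\}|.
\end{gather*}
The \emph{balance} $Z$ has a simple meaning. Every voter has a budget of $1/q$ and every seat costs $1$. A voter releases her budget in $\ell-1$ equal parts as her load grows, and $Z\ge0$ says that the released money pays for $W$. The function $\Phi$ is the potential of our local search, which is given as Algorithm~\ref{alg:main}.

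\begin{algorithm}[h!]
\caption{DropAndRefill}\label{alg:main}
\begin{algorithmic}
\REQUIRE An election and a set $N'\subseteq N$.
\ENSURE A closed assignment $\sigma$ with $Z(\sigma)\ge0$.
\end{algorithmic}
\begin{algorithmic}[1]
\STATE Let $\sigma$ be a refill of the empty assignment.
\WHILE{$Z(\sigma)<0$}
\STATE Compute the set $D$ of members given by Lemma~\ref{lem:key}.
\STATE Remove the members in $D$ from $\sigma$ and refill.
\ENDWHILE
\RETURN $\sigma$.
\end{algorithmic}
\end{algorithm}

The next lemma is the heart of the paper. If the balance is negative, then $(*)$ provides many members that no pattern justifies in their present surroundings. We drop a sparse random set of them. The refill then either adds far fewer members than were dropped or increases the potential.

\begin{lemma}\label{lem:key}
Let $\sigma$ be an assignment with $Z(\sigma)<0$. One can compute in polynomial time a set $D$ of members with the following property. Every assignment $\sigma'$ obtained by removing $D$ and refilling satisfies $Z(\sigma')\ge0$ or $\Phi(\sigma')>\Phi(\sigma)$.
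\end{lemma}
\begin{proof}
The symbols $W$, $S_c$, $B_i$ and $d_i$ refer to $\sigma$ unless stated otherwise.

\emph{Step 1: the hypergraph.} For an $\ell$-element set $e\subseteq W$, let $n_e$ be the number of voters with $B_i=e$. Define an $\ell$-graph $H$ on $W$ by giving $e$ the weight $\lfloor n_e/b+1/2\rfloor$ and omitting $e$ if this is zero. The weight is at most $2n_e/b$, so all degrees are at most $2s/b=2t$.

Let $E_0$ be the set of irregular vertices of $H$. Let $E_1$ be the set of cheap members that are regular and not marked, and put $E=E_0\cup E_1$. A cheap member is marked or lies in $E$. By $(*)$, the number $M$ of cheap members is at most $(K+1)|E|$.

Let $\Lambda$ be the total load of the unsaturated voters. Then
\[
\frac{V(\sigma)}{\ell-1}=\frac1\ell\sum_{i}d_i+\frac{\Lambda}{\ell(\ell-1)},
\qquad \sum_id_i\ge s(|W|-\gamma M).
\]
It follows that $Z(\sigma)\ge\Lambda/((\ell-1)s)-\gamma M$. Put $\varepsilon=\gamma(K+1)$. As $Z(\sigma)<0$, we obtain
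\begin{equation}\label{eq:start}
Z(\sigma)\ge-\varepsilon|E|\qquad\text{and}\qquad\Lambda\le\varepsilon\ell s|E|.
\end{equation}

\emph{Step 2: choosing $D$.} For $D\subseteq E$, let $\delta_i=|B_i\cap D|$ and
\[
Q=\sum_i\delta_i(\delta_i-1),\qquad R=\frac{\Lambda+\ell Q}{s}.
\]
For $a\in W$, let $P_a$ be the number of tuples $(i,i',c,c')$ with $i,i'\in S_a$, $c\in B_i\cap D$, $c'\in B_{i'}\cap D$ and $c\ne c'$. Put $P=\sum_aP_a$ and
\[
f(D)=\frac{|D|}4-\frac1\eta\Bigl(8R+\frac{2P}{s^2}\Bigr).
\]

Suppose that $D$ contains each element of $E$ independently with probability $p=1/(640t\ell^2)$. The number $Q$ counts triples $(c,i,c')$ with $i\in S_c$, $c'\in B_i\setminus\{c\}$ and $c,c'\in D$. Hence $\Ex Q\le p^2\ell s|E|$. For $P$, choose in turn $c\in E$, $i\in S_c$, $a\in B_i$, $i'\in S_a$ and $c'\in B_{i'}$. This gives $\Ex P\le p^2\ell^2s^2|E|$. By \eqref{eq:start},
\[
\Ex f(D)\ge\Bigl(\frac p4-64t\ell\varepsilon-80t\ell^2p^2\Bigr)|E|
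=\Bigl(\frac p8-64t\ell\varepsilon\Bigr)|E|\ge\varepsilon|E|.
\]
The last step uses $65t\ell\varepsilon\le p/8$, which follows from \eqref{eq:gamma}. The function $f$ is a multilinear polynomial of degree two in the indicator variables of $D$. The method of conditional expectations therefore finds, in polynomial time, a set $D$ with $f(D)\ge\varepsilon|E|$.

Fix this $D$ and a refill $\sigma'$ with $\Phi(\sigma')\le\Phi(\sigma)$. We will show that $Z(\sigma')\ge Z(\sigma)+f(D)$, which is nonnegative by \eqref{eq:start}.

\emph{Step 3: what the potential allows.} Removing $D$ lowers the term of an unsaturated voter in $V$ by at most $d_i$. It lowers the term of a saturated voter by $\max\{\delta_i-1,0\}$. So $V$ drops by at most $\Lambda+Q\le Rs$.

Call a grant \emph{wide} if at least $\eta s$ of its objectors have load at most $\ell-2$ just before it, and \emph{narrow} otherwise. No grant lowers $V$, and a wide grant raises it by at least $\eta s$. Let $g_{\rm wide}$ be the number of wide grants, and let $g_{\rm dear}$ be the number of grants that add a dear member. All dear members of $D$ lie in $E_0$. So $\Phi(\sigma')\le\Phi(\sigma)$ gives
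\[
\eta\, g_{\rm wide}+\frac\eta8\,g_{\rm dear}\le R+\frac\eta8\,|D\cap E_0|.
\]
In particular,
\begin{equation}\label{eq:grants}
g_{\rm wide}\le\frac R\eta+\frac{|D|}8,\qquad
g_{\rm dear}\le\frac{8R}\eta+|D\cap E_0|.
\end{equation}

\emph{Step 4: counting narrow grants.} In a narrow grant, more than $(1-2\eta)s$ objectors have load exactly $\ell-1$. If such an objector lies in $G_j$, her current set of members is all of $\varphi(X_j)$. Fix a name common to all $X_j$ and call its image under $\varphi$ the \emph{anchor} of the grant. All these objectors are assigned to the anchor, and the grant saturates them.

Loads do not decrease during a refill, and $1-2\eta>1/2$. So no member is the anchor of two narrow grants. A member added by a narrow grant has fewer than $\eta s$ unsaturated voters, so it is never an anchor. (A candidate in $D$ that is added again counts as a new member.) Thus at most $g_{\rm wide}$ narrow grants have an anchor that was added during the refill.

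Every other narrow grant has an anchor $a\in W\setminus D$. Call a voter \emph{disturbed} if $1\le d_i<\ell$ or $\delta_i\ge2$. The loads $d_i$ of the disturbed voters sum to at most $\Lambda+\ell Q=Rs$. So at most $R/\eta$ members $a$ have at least $\eta s$ disturbed voters in $S_a$. Also, at most $2P/(\eta s^2)$ members have $P_a\ge\eta s^2/2$. Call a narrow grant \emph{exact} if its anchor is in $W\setminus D$ and is of neither of these two kinds. Let $g_{\rm exact}$ be the number of exact grants.

Consider an exact grant with anchor $a$. Let $Y_0\subseteq S_a$ be the set of its objectors who are not disturbed and have current load $\ell-1$. Then $|Y_0|>(1-3\eta)s>s/2$. Each voter in $Y_0$ was saturated in $\sigma$, has lost exactly one member, and has not received a new one. Partition $Y_0$ according to the lost member. Let $Y$ be a largest part, with lost member $c\in D$. If $|Y|\le|Y_0|-\eta s$, then each voter of $Y_0$ has at least $\eta s$ partners in other parts. This would give $P_a\ge\eta s^2/2$. Hence
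\[
|Y|>(1-4\eta)s=s-b/2 .
\]

We claim that the link of $c$ in $H$ is the shape used in this grant. Let $y_j=|Y\cap G_j|$. We have $y_j\le t_jb$ for all $j$ and $\sum_jy_j>tb-b/2$, so $y_j>t_jb-b/2$ for all $j$. In particular, $Y$ meets every group. Every $i\in Y\cap G_j$ has $B_i=e_j$, where $e_j=\varphi(X_j)\cup\{c\}$. So $\varphi$ is defined on all names and does not take the value $c$, and the sets $e_j$ are distinct. Since $Y\subseteq S_c$ and $|S_c\setminus Y|<b/2$, we have $|n_{e_j}-t_jb|<b/2$ for all $j$. For the same reason, $n_e<b/2$ for every other $\ell$-element set $e$ containing $c$. This proves the claim.

So $c$ is regular. As $c\in D\subseteq E$, it lies in $E_1$ and is not marked. The shape therefore has no discounted weight, and the grant adds a dear member. Moreover, the grant saturates the set $Y\subseteq S_c$, which has more than $s/2$ voters, so different exact grants have different lost members $c$. We conclude that $g_{\rm exact}\le|D\cap E_1|$ and $g_{\rm exact}\le g_{\rm dear}$. Averaging these two bounds and using \eqref{eq:grants} gives
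\[
g_{\rm exact}\le\frac{4R}\eta+\frac{|D|}2 .
\]

\emph{Step 5: the new balance.} The total number of grants is at most
\[
2g_{\rm wide}+\frac R\eta+\frac{2P}{\eta s^2}+g_{\rm exact}
\le\frac34|D|+\frac1\eta\Bigl(7R+\frac{2P}{s^2}\Bigr).
\]
The drop in $V$ lowers $Z$ by at most $Rs/((\ell-1)q)\le2R\le R/\eta$. Removing $D$ lowers the number of members by $|D|$. Altogether, $Z(\sigma')\ge Z(\sigma)+f(D)\ge0$.
\end{proof}

\begin{proposition}\label{prop:poly}
Assume $(*)$ and \eqref{eq:gamma}. For fixed $\Ax$, DropAndRefill runs in polynomial time, and a committee satisfying $\Ax$ can be found in polynomial time.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:key}, every iteration except the last raises $\Phi$. This function takes at most $(\ell n+1)(m+1)$ values. So the algorithm returns a closed assignment with $Z\ge0$ in polynomial time.

Run it with $N'=N$. Then $|W|\le V/((\ell-1)q)\le n/q=k$. Since $B_i\subseteq A_i\cap W$, an objection against $W$ would give an objection against the assignment.
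\end{proof}

The condition $Z\ge0$ was chosen so that enough money remains for \ejr. We combine DropAndRefill with two known procedures. For large groups we use the greedy rule for cohesive groups~\cite{BFKN19,PPS21}. For small groups we use the greedy justified candidate rule of Brill and Peters~\cite{BrPe23}.

\begin{proposition}\label{prop:ejr}
Assume $(*)$ and \eqref{eq:gamma}. Then $\Ax$ is achievable together with \ejr.
\end{proposition}
\begin{proof}
We elect candidates in three phases.

Start with $N'=N$. As long as $N'$ contains an $h$-cohesive group for some $h\ge\ell$, take one with $h$ as large as possible. Elect $h$ of its common candidates and remove the group from $N'$. At the end, the set $W_1$ of elected candidates has size at most $|N\setminus N'|/q$. Every removed voter approves at least $\ell$ of them. Every $h$-cohesive group with $h\ge\ell$ has lost a member. The first time this happened, the removed group received at least $h$ candidates, so that member approves at least $h$ candidates in $W_1$.

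Next run DropAndRefill on $N'$. Let $W_2$ be the set of members and let $d_i$ be the loads.

Finally, give each $i\in N'$ a counter with initial value $d_i$, and let $W_3=\emptyset$. For $h=\ell-1,\dots,1$ in turn, repeat the following while possible. Find a candidate outside $W_2\cup W_3$ that is approved by $hq$ voters of $N'$ whose counters are below $h$. Add it to $W_3$, charge each of these voters $1/(hq)$, and raise their counters by one.

Suppose that voter $i$ is last charged at level $h$. She has then paid at most $h-d_i$ times, and at most $1/(hq)$ each time. Her total is at most $(1-d_i/(\ell-1))/q$. A voter with $d_i\ge\ell-1$ is never charged. Therefore
\[
|W_3|\le\frac{|N'|}q-\frac{V}{(\ell-1)q}\le\frac{|N'|}q-|W_2|,
\]
and $W=W_1\cup W_2\cup W_3$ has at most $k$ elements.

The first phase gives \ejr for all $h\ge\ell$. Suppose that, for some $h<\ell$, all members of an $h$-cohesive group approve fewer than $h$ candidates in $W$. Then the group lies in $N'$, all its counters stay below $h$, and one of its common candidates is not in $W$. This contradicts the end of level $h$ in the third phase. So $W$ satisfies \ejr.

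Objectors against $W$ approve at most $\ell-1$ candidates in $W$, so they lie in $N'$. An objection against $W$ would thus give one against the closed assignment of the second phase. So $W$ satisfies $\Ax$.
\end{proof}

\begin{example}\label{ex:two}
Let $\ell=3$, $t=2$ and $\Delta=\{1\}$. Let $\Sh$ consist of the shape with the sets $\{a,x\}$ and $\{a,y\}$, each of weight $1$. A regular vertex lies in two edges, and exactly one other vertex lies in both. If that vertex is regular too, the two are paired with each other. The three vertices of an edge cannot be split into pairs, so every edge contains an irregular vertex. A vertex of degree at most $4$ has at most $8$ neighbours. Hence $(*)$ holds with $K=8$, and we may take $\gamma=10^{-9}$.

The pattern $(\{a,x\},w),(\{a,y\},w)$ with $w=\frac32(1-10^{-9})$ is therefore achievable together with \ejr. By Proposition~\ref{prop:plus}, it is not achievable together with \ejrp. In particular, \pav, the Method of Equal Shares and every rule that satisfies core+ violate it in some election.
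\end{example}

\section{Local Tests}

It remains to construct shapes for which the choice between Lemma~\ref{lem:no} and $(*)$ depends on whether a Turing machine halts. We do this through an intermediate problem about permutations.

Fix a nonempty finite set $\Sigma$ of \emph{letters}, a finite set of \emph{colours}, and a radius $\rho\ge1$. A \emph{system} is a finite set of coloured \emph{points} with a permutation $\pi_g$ of the points for each $g\in\Sigma$. For each point $x$ and letter $g$ there is an \emph{arc} with letter $g$ from $x$ to $\pi_gx$. Distances ignore the direction of arcs. The \emph{ball} at $x$ consists of the root $x$, the points at distance at most $\rho$ with their colours, and the arcs that have an endpoint at distance less than $\rho$.

A ball has at most $\beta=(2|\Sigma|+1)^\rho$ points. Its arcs define partial injections, and extending them to permutations of the same points does not change the ball. So all balls can be listed by inspecting the systems with at most $\beta$ points.

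A \emph{local test} specifies which balls are accepted, up to isomorphism, and which colours are marked. A point is \emph{accepted} if its ball is, and \emph{rejected} otherwise. It is \emph{marked} if its colour is.

\begin{lemma}\label{lem:tm}
From a Turing machine $\mathsf M$ one can compute a local test with the following properties.
\begin{enumerate}
\item If $\mathsf M$ halts on the empty tape, some system has a marked point and no rejected point.
\item Otherwise, every system has at most three times as many marked points as rejected points.
\end{enumerate}
\end{lemma}
\begin{proof}
We first write the computation as an array. Let $\mathsf M$ start at position $0$ of a two-way infinite tape and stay put after halting. The \emph{content} of a tape cell is its tape symbol, together with the state if the head is there. For $a,b\ge0$ with $a+b$ even, let $T(a,b)$ be the content of position $(a-b)/2$ at time $(a+b)/2$. For $a+b$ odd, let $T(a,b)$ be the pair of contents of positions $(a-b\pm1)/2$ at time $(a+b-1)/2$. Put $T=\bot$ if an index is $-1$.

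There is a function $F$ on a finite set of symbols, computable from $\mathsf M$, such that
\[
T(a,b)=F\bigl(T(a-1,b),\,T(a,b-1)\bigr)\qquad\text{for all }a,b\ge0 .
\]
Indeed, $F(\bot,\bot)$ is the initial content of position $0$. In all other cases $\bot$ stands for blank cells. Two adjacent contents determine their pair, and two overlapping pairs determine the next content of their common cell. Call a symbol \emph{halting} if it is a content with a halting state. Then $\mathsf M$ halts if and only if a halting symbol occurs in $T$.

The test has two letters, with permutations $\pi_1$ and $\pi_2$, and radius $2$. A colour consists of a symbol and any subset of the flags \emph{left}, \emph{right}, \emph{bottom} and \emph{top}. It is marked if it has the flags left and bottom. A point $x$ is accepted if all of the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\pi_1\pi_2x=\pi_2\pi_1x$.
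\item If $x$ is not flagged right, then $\pi_1x$ is not flagged left and agrees with $x$ on the flags bottom and top.
\item If $x$ is not flagged top, then $\pi_2x$ is not flagged bottom and agrees with $x$ on the flags left and right.
\item The symbol of $x$ is $F(u,v)$. Here $u=\bot$ if $x$ is flagged left, and $u$ is the symbol of $\pi_1^{-1}x$ otherwise. Likewise $v=\bot$ if $x$ is flagged bottom, and $v$ is the symbol of $\pi_2^{-1}x$ otherwise.
\item If $x$ is flagged right and top, then its symbol is halting.
\end{enumerate}

Suppose that $T(a_0,b_0)$ is halting. Take the points $\{0,\dots,a_0\}\times\{0,\dots,b_0\}$ with the two cyclic shifts. Give them the symbols of $T$ and the flags of the sides of the rectangle on which they lie. All points are accepted and $(0,0)$ is marked. This proves (i).

Now suppose that $\mathsf M$ does not halt, and let $x$ be an accepted marked point of a system. A \emph{move} leads from an accepted point $y$ to $\pi_1y$ if $y$ is not flagged right, or to $\pi_2y$ if $y$ is not flagged top.

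We claim that some rejected point can be reached from $x$ by moves. Suppose not. By (b), repeated $\pi_1$-moves cannot return to $x$. So there is a least $a_0\ge0$ such that $\pi_1^{a_0}x$ is flagged right. Likewise there is a least $b_0\ge0$ such that $\pi_2^{b_0}x$ is flagged top. For $a\le a_0$ and $b\le b_0$, put $x_{a,b}=\pi_1^a\pi_2^bx$. Induction on $a+b$, using (a)--(c), shows three things: $x_{a,b}$ is reachable, it equals $\pi_2x_{a,b-1}$ if $b>0$, and it has the flags of position $(a,b)$ in the rectangle. By (d), its symbol is $T(a,b)$. By (e), $T(a_0,b_0)$ is halting, a contradiction.

Take a shortest sequence of moves from $x$ to a rejected point $z$, and let $y$ be the point before $z$. All points reachable in fewer moves are accepted. By (a)--(c), a $\pi_1$-move followed by a $\pi_2$-move on the way to $y$ can be replaced by the same moves in the other order. So $y$ is reached by $\pi_2$-moves followed by $\pi_1$-moves. We can therefore recover $x$ from $y$: apply $\pi_1^{-1}$ until the point is flagged left, and then apply $\pi_2^{-1}$ until it is flagged bottom. Since $y$ is $\pi_1^{-1}z$ or $\pi_2^{-1}z$, each rejected point arises from at most two accepted marked points. Adding the marked points that are themselves rejected proves (ii).
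\end{proof}

Next we translate local tests into shapes. Edge weights will carry labels, and the numbers of vertices with identical edges will distinguish three sorts of objects.

\begin{lemma}\label{lem:encode}
Let $\ell=17$. From a local test one can compute an integer $t$, a finite set $\Sh$ of shapes and a set $\Delta$ with the following properties.
\begin{enumerate}
\item Every nonempty system yields a $17$-graph with all degrees equal to $t$, in which the fraction of irregular vertices is at most the fraction of rejected points. If the system has a marked point and no rejected point, the $17$-graph has a marked vertex.
\item Suppose that every system has at most $K_1\ge1$ times as many marked points as rejected points. Then $(*)$ holds with $K=2K_1(34t)^5$.
\item If all colours are marked, then $\Delta$ contains every weight that occurs in $\Sh$ or in the $17$-graphs of (i).
\end{enumerate}
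\end{lemma}
\begin{proof}
\emph{Step 1: triangles.} We represent a system by \emph{nodes} of three sorts: its points, its arcs, and one \emph{check} $\chi_x$ for each point $x$. For each arc $\alpha$ in the ball at $x$ and each endpoint $y$ of $\alpha$, form the \emph{triangle} $(y,\alpha,\chi_x)$. Its \emph{label} records the colour of $y$, the letter of $\alpha$, the role of $y$ in $\alpha$ (tail, head or loop), and whether $y=x$. If $y=x$, we call it a \emph{root} triangle. Each node lies in at most $\tau=2|\Sigma|\beta$ triangles.

The \emph{star} of a node is the set of labelled triangles containing it, up to isomorphisms that preserve sorts and labels. The following stars, each with at most $\tau$ triangles, are \emph{allowed}.
\begin{itemize}
\item \emph{At a point.} All labels show the same colour. Triangles with the same arc show the same letter and role. For each letter, exactly one arc has role tail or loop, and exactly one arc has role head or loop. There is a root triangle.
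\item \emph{At an arc.} All labels show the same letter. Triangles with the same point show the same role. There is either one point, with role loop, or there are two points, with roles tail and head.
\item \emph{At a check.} The star is that of the check of an accepted ball.
\end{itemize}
This is a finite list that can be computed. In a system, all stars are allowed except possibly those of the checks of rejected points.

\emph{Step 2: shapes.} Number the labels $2,3,\dots,L$ and put $t=\tau L+2$. Let $\Delta$ contain the numbers of the labels with a marked colour. If all colours are marked, let it also contain $1$.

Given an allowed star, replace every point, arc and check by a \emph{class} of $4$, $6$ and $7$ vertices, respectively. Each triangle becomes an edge with $17$ vertices, whose weight is the number of its label. Then add edges of weight $1$, each consisting of the central class and new vertices, until the total weight is $t$. At least two such edges are added. Put the link of a vertex of the central class into $\Sh$.

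For each $\mu\in\{4,6,7\}$, we also put a \emph{filler} shape into $\Sh$. Take $t$ edges of weight $1$ that share $17-\mu$ vertices and are otherwise disjoint, and take the link of a shared vertex. In every shape, the sets have a common element, as required.

\emph{Step 3: from systems to $17$-graphs.} Given a system, replace its nodes by classes and its triangles by weighted edges as above. Take $t$ disjoint copies of the result. Suppose that a node has a class of size $\mu$ whose vertices have degree $t-u$, where $u\ge2$. Do the following $u$ times: create $17-\mu$ new vertices, and form $t$ edges of weight $1$, each consisting of these new vertices and one of the $t$ copies of the class.

Now all degrees equal $t$, and the new vertices have filler links. Only the classes of checks of rejected points can be irregular. All checks contribute the same number of vertices, so the bound in (i) follows. A marked point lies in a triangle whose weight is in $\Delta$. This proves (i), and (iii) is immediate.

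\emph{Step 4: from $17$-graphs to triangles.} Let $H$ be a $17$-graph with degrees at most $2t$ and with $I$ irregular vertices. Two vertices are at distance one if they share an edge. With $\nu=34t$, at most $\nu^j$ vertices lie within distance $j$ of any given vertex.

For a regular vertex $v$, let its class $[v]$ be the intersection of the edges containing $v$. The class has size $4$, $6$ or $7$ if the link of $v$ comes from a star, and size $10$, $11$ or $13$ if it is a filler. If $u\in[v]$ is also regular, then $u$ and $v$ lie in the same edges, because both have degree $t$. In that case $[u]=[v]$.

Call an edge \emph{regular} if all its vertices are. A regular edge is partitioned into classes. If its weight is at least $2$, it contains no filler class. The only solution of $4x+6y+7z=17$ in nonnegative integers is $x=y=z=1$. So such an edge consists of one point, one arc and one check, and we regard it as a triangle with the label given by its weight.

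A class that lies in a triangle is \emph{good} if all edges containing it are regular. The star of a good class is isomorphic to the allowed star from which its link was made. To see this, note that an isomorphism of links preserves the weights of edges and the sizes of their pairwise intersections. These sizes tell whether two triangles at the class share a second node, and of which sort. This information determines the star.

\emph{Step 5: from triangles to a system.} Take the good points, with the colours shown in their stars. Put $\pi_gy=y'$ if some good arc with letter $g$ has tail $y$ and head $y'$, or if $y=y'$ is its loop point. By the conditions on stars at points and arcs, each $\pi_g$ is a partial injection. Extend these maps arbitrarily to permutations.

Let $x$ be a good point with no irregular vertex within distance three. Take a root triangle at $x$ and let $\chi$ be its check. Then $\chi$ and all nodes in its star are good. This star describes an accepted ball with root $x$. It gives an injective map from the points of that ball to our system, which preserves colours and arcs. In the ball, every point at distance less than $\rho$ from the root has an incoming and an outgoing arc for each letter. So the image is exactly the ball at $x$, and $x$ is accepted. Hence the system has at most $\nu^3I$ rejected points. Under the hypothesis of (ii), it has at most $K_1\nu^3I$ marked points.

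Finally, let $v$ be a marked vertex of $H$ with no irregular vertex within distance three. If $v$ lies in an edge whose weight is at least $2$ and belongs to $\Delta$, then the point of that triangle is good and marked. Otherwise $1\in\Delta$, so all colours are marked and $v$ has a filler link. An edge at $v$ then has at most seven vertices outside $[v]$. The links of these vertices come from stars, so they lie in a triangle. The point of that triangle is good and marked. In both cases $v$ is within distance two of the vertices of a marked point. So $H$ has at most $\nu^3I+\nu^2K_1\nu^3I\le2K_1\nu^5I$ marked vertices, which proves (ii).
\end{proof}

\section{Undecidability}

We can now put the pieces together.

\begin{theorem}\label{thm:main}
From a Turing machine $\mathsf M$ one can compute a finite axiom $\Ax_{\mathsf M}$ with $17$-uniform patterns such that the following hold.
\begin{enumerate}
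\item If $\mathsf M$ halts on the empty tape, then in some election with $k=m-1$ no committee satisfies $\Ax_{\mathsf M}$.
\item Otherwise $\Ax_{\mathsf M}$ is achievable together with \ejr. Moreover, for fixed $\mathsf M$, a committee satisfying $\Ax_{\mathsf M}$ can be found in polynomial time.
\end{enumerate}
Consequently, it is undecidable whether a given finite axiom is achievable, and it is undecidable whether it is achievable together with \ejr.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:encode} to the test of Lemma~\ref{lem:tm}. Put $K=6(34t)^5$, let $\gamma$ be the right-hand side of \eqref{eq:gamma}, and let $\Ax_{\mathsf M}=\Ax(\Sh,\Delta,\gamma)$.

If $\mathsf M$ halts, Lemmas~\ref{lem:tm}(i) and~\ref{lem:encode}(i) give a $17$-graph with a marked vertex and no irregular vertex. Lemma~\ref{lem:no}(i) then gives the election. If $\mathsf M$ does not halt, Lemmas~\ref{lem:tm}(ii) and~\ref{lem:encode}(ii) give $(*)$, and Propositions~\ref{prop:poly} and~\ref{prop:ejr} apply.
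\end{proof}

\begin{corollary}\label{cor:logic}
Achievability of finite axioms is $\Pi^0_1$-complete. No computable function of a finite axiom that is not achievable bounds the size of the smallest election in which it cannot be satisfied. If ZFC is consistent, there is an achievable finite axiom whose achievability cannot be proved in ZFC.
\end{corollary}
\begin{proof}
Each election can be checked by exhaustive search. So the axioms that are not achievable are computably enumerable, and Theorem~\ref{thm:main} gives completeness. A computable bound on the size of a counterexample would decide achievability. If ZFC is consistent, it proves achievability only for achievable axioms, because it can verify any counterexample. If it did so for all of them, they would be computably enumerable as well, and the problem would be decidable.
\end{proof}

One might hope to avoid Theorem~\ref{thm:main} by asking for less than an exact answer. For a rational $\alpha>0$, let $\alpha\Ax$ be obtained from $\Ax$ by multiplying all $w_j$ by $\alpha$. This amounts to using the quota $\alpha n/k$. Define the \emph{threshold}
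\[
\theta(\Ax)=\inf\{\alpha: \alpha\Ax\text{ is achievable}\}.
\]
We show that the threshold cannot be computed to a prescribed accuracy. Here we rely on an external result.

A \emph{subgroup test}~\cite{BCLV24} consists of a finite set $\Sigma$ and a probability distribution over finitely many \emph{challenges}. A challenge is a finite set of words in the free group on $\Sigma$, together with a predicate on its subsets. Let the letters act as permutations of a nonempty finite set. A point \emph{passes} a challenge if the predicate holds for the set of those words of the challenge that fix the point. The \emph{sofic value} of the test is the supremum, over all such finite actions, of the probability that a uniformly random point passes a random challenge.

\begin{theorem*}[Bowen, Chapman, Lubotzky and Vidick~\cite{BCLV24}; Bowen, Chapman and Vidick~\cite{BCV25}]
From a Turing machine $\mathsf M$ one can compute a subgroup test and a rational $\lambda>0$ such that the sofic value is $1$ if $\mathsf M$ halts and at most $1-\lambda$ otherwise.
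\end{theorem*}

This statement combines the reduction from tailored games to subgroup tests in~\cite{BCLV24} with the undecidability theorem for tailored games in~\cite{BCV25}.

\begin{theorem}\label{thm:gap}
From a Turing machine $\mathsf M$ one can compute a finite axiom $\Ax$ with $17$-uniform patterns and a rational $\gamma>0$ such that $\theta(\Ax)=1$ if $\mathsf M$ halts and $\theta(\Ax)\le1-\gamma$ otherwise. Consequently, no algorithm takes such an axiom and a rational $\varepsilon>0$ and returns the threshold with error at most $\varepsilon$.
\end{theorem}
\begin{proof}
Turn the subgroup test into a local test with one colour, which is marked. A point is accepted if it passes all challenges of positive probability. This depends only on its ball when $\rho$ is at least the length of every word in the test.

If $\mathsf M$ halts, there are systems with an arbitrarily small fraction of rejected points, because there are only finitely many challenges. Otherwise at least a $\lambda$ fraction of the points of every system are rejected.

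Apply Lemma~\ref{lem:encode} and let $\Ax=\Ax(\Sh,\Delta,0)$. All its patterns have weight $17$, so $\theta(\Ax)\le1$ by Proposition~\ref{prop:plus}. By Lemma~\ref{lem:encode}(iii), we have $\Ax(\Sh,\Delta,\gamma')=(1-\gamma')\Ax$ for every $\gamma'$. Put $K=2\lceil1/\lambda\rceil(34t)^5$, and let $\gamma$ be the right-hand side of \eqref{eq:gamma}.

If $\mathsf M$ halts, Lemmas~\ref{lem:encode}(i) and~\ref{lem:no}(ii) show that $(1-\gamma')\Ax$ is not achievable for any rational $0<\gamma'<1$. So $\theta(\Ax)=1$. Otherwise Lemma~\ref{lem:encode}(ii) gives $(*)$, and $(1-\gamma)\Ax$ is achievable by Proposition~\ref{prop:poly}. An estimate with error at most $\gamma/3$ would distinguish the two cases.
\end{proof}

\section{Discussion}

We have shown that no algorithm can decide which finite axioms are achievable. Table~\ref{tab:summary} collects the results.

\begin{table}[h!]
\centering
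\begin{tabular}{lll}
\toprule
Question&Answer&\\
\midrule
Achievable together with \ejrp?&iff all weights are at least $17$&Proposition~\ref{prop:plus}\\
Achievable together with \ejr?&undecidable&Theorem~\ref{thm:main}\\
Achievable?&undecidable&Theorem~\ref{thm:main}\\
Threshold to a given accuracy&not computable&Theorem~\ref{thm:gap}\\
\bottomrule
\end{tabular}
\caption{Questions about a finite axiom with $17$-uniform patterns. Only the last row relies on~\cite{BCLV24,BCV25}.}
\label{tab:summary}
\end{table}

The swap argument of Aziz and Huang~\cite{AzHu17} uses only one unelected candidate of the complaining group. In this sense it already establishes \ejrp, and the later work on the core~\cite{BGP26} continues in the same direction. Our results show that this is not the only way to strengthen \ejr. There are achievable strengthenings that conflict with \ejrp, and no effective criterion identifies all of them. A computer search can refute every finite axiom that is not achievable. By Corollary~\ref{cor:logic}, however, there is no general rule for when an unsuccessful search may stop.

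The axioms in our reductions are built to encode computations, and their discounts are tiny. We do not propose them for use in elections, and our theorems do not concern the status of any particular axiom from the literature. They limit what a general theory of representation axioms can accomplish.

Several questions remain. The level $17$ comes from our encoding, and we do not know the smallest level at which achievability is undecidable. Our patterns bound the number of representatives that different groups have in common. It is open whether undecidability persists if $\varphi$ is not required to be injective, which would bring the patterns closer to \pjr. The accuracy in Theorem~\ref{thm:gap} depends on the axiom, and we do not know whether the threshold can be approximated within every fixed error. Finally, the first phase in the proof of Proposition~\ref{prop:ejr} searches for cohesive groups of all sizes. We leave open whether the axioms of Section~\ref{sec:alg} and \ejr can be satisfied together in polynomial time.

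\begin{thebibliography}{99}

\bibitem{ABC17}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
\emph{Social Choice and Welfare}, 48(2):461--485, 2017.

\bibitem{AEH18}
H.~Aziz, E.~Elkind, S.~Huang, M.~Lackner, L.~S\'anchez-Fern\'andez, and P.~Skowron.
On the complexity of extended and proportional justified representation.
In \emph{Proceedings of AAAI}, 2018.

\bibitem{AzHu17}
H.~Aziz and S.~Huang.
A polynomial-time algorithm to achieve extended justified representation.
arXiv:1703.10415, 2017.

\bibitem{BGP26}
P.~Becker, M.~Greger, and D.~Peters.
Existence of the core in approval-based committee elections.
arXiv:2609.11912, 2026.

\bibitem{BCLV24}
L.~Bowen, M.~Chapman, A.~Lubotzky, and T.~Vidick.
The Aldous--Lyons conjecture I: Subgroup tests.
arXiv:2408.00110, 2024.

\bibitem{BCV25}
L.~Bowen, M.~Chapman, and T.~Vidick.
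The Aldous--Lyons conjecture II: Undecidability.
arXiv:2501.00173, 2025.

\bibitem{BFKN19}
R.~Bredereck, P.~Faliszewski, A.~Kaczmarczyk, and R.~Niedermeier.
An experimental view on committees providing justified representation.
In \emph{Proceedings of IJCAI}, 2019.

\bibitem{BrPe23}
M.~Brill and J.~Peters.
Robust and verifiable proportionality axioms for multiwinner voting.
In \emph{Proceedings of ACM EC}, 2023.

\bibitem{Buch62}
J.~R. B\"uchi.
Turing-machines and the Entscheidungsproblem.
\emph{Mathematische Annalen}, 148:201--213, 1962.

\bibitem{Buli73}
V.~K. Bulitko.
Graphs with prescribed environments of the vertices.
\emph{Trudy Matematicheskogo Instituta imeni V.~A. Steklova}, 133:78--94, 1973.

\bibitem{DoPe26}
C.~Dong and J.~Peters.
An axiomatic analysis of proportionality notions in approval-based multiwinner voting.
arXiv:2605.04612, 2026.

\bibitem{HaNo11}
H.~Hatami and S.~Norine.
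Undecidability of linear inequalities in graph homomorphism densities.
\emph{Journal of the American Mathematical Society}, 24(2):547--565, 2011.

\bibitem{LaSk23}
M.~Lackner and P.~Skowron.
\emph{Multi-Winner Voting with Approval Preferences}.
Springer, 2023.

\bibitem{NeTe26}
T.~Y. Neoh and N.~Teh.
On the complexity of the Droop core+ and local search proportional approval voting.
arXiv:2612.20810, 2026.

\bibitem{Pete25}
D.~Peters.
The core of approval-based committee elections with few seats.
In \emph{Proceedings of IJCAI}, 2025.

\bibitem{PPS21}
D.~Peters, G.~Pierczy\'nski, and P.~Skowron.
Proportional participatory budgeting with additive utilities.
In \emph{Proceedings of NeurIPS}, 2021.

\bibitem{SEL17}
L.~S\'anchez-Fern\'andez, E.~Elkind, M.~Lackner, N.~Fern\'andez, J.~A. Fisteus, P.~Basanta Val, and P.~Skowron.
Proportional justified representation.
In \emph{Proceedings of AAAI}, 2017.

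\bibitem{Wink83}
P.~M. Winkler.
Existence of graphs with a given set of $r$-neighborhoods.
\emph{Journal of Combinatorial Theory, Series B}, 34(2):165--176, 1983.

\end{thebibliography}

\end{document}
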